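# Unifying Guilt-by-Association and Percolation: Theorems and a Fast Accuracy Certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investigator knows the verdicts on a few members of a network and must judge the rest. How well can she possibly do? Guilt-by-association methods such as Belief Propagation and its linearization FaBP approximate Bayesian inference, but on a graph with loops the accuracy of that target is itself hard to determine.

We bound it, for two classes with homophily, on every graph, at every strength of homophily and for arbitrary prior beliefs. Each node has a random connected *association cluster*, and no method can explain a larger fraction of the variance of its class than the probability that this cluster contains a labeled node. For unbiased priors no smaller cluster has this property. If, in addition, the 2-connected pieces of the graph have bounded size, a weighted vote attains the bound up to a constant factor. Two samples from the model give, in linear time, an unbiased estimate of the bound for all nodes. We also show that nothing comparable holds for heterophily or for three classes.

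**Keywords:** Belief Propagation, Semi-Supervised Learning, Ising model, information percolation, random currents

## 1 Introduction

When a classifier on a network performs poorly, there are two suspects. The algorithm may be wasting information, or the labels may not carry any. Koutra et al. [17] showed that Random Walk with Restarts (RWR), Semi-Supervised Learning (SSL) and linearized Belief Propagation (FaBP) solve closely related linear systems, and asked which method is the most accurate. To tell the two suspects apart, we need to compare them with the best possible method:

**Given:** a graph with homophily between two classes, a set $S$ of labeled nodes, and a node $v$.

**Find:** a limit on how well any method can predict the class of $v$.

One could add up what the labels say about $v$ one at a time. But this counts the same evidence repeatedly: a thousand labels behind one weak edge are worth no more than that edge. On trees, percolation accounts for such redundancy [12]. Loops are the difficulty, because evidence arriving along different paths is dependent, and the dependence changes with the observed labels.

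We find a percolation process that accounts for redundancy on every graph. Our contributions are the following:

- *Theory & Correspondences*: for two classes with homophily, the gain of exact inference is at most the probability that one random cluster meets $S$ (Theorem 1). The cluster does not depend on $S$, and noisy node features are allowed. For unbiased priors it is as small as possible (Theorem 2).
- *Tightness & Range*: for unbiased priors, a linear vote comes within a factor of the bound that depends only on the 2-connected pieces of the graph (Theorem 3). With randomly placed labels and any priors, distant labels add little on average (Theorem 4).
- *Algorithm & Limits*: we estimate the bound in linear time per pair of samples (Theorem 5), and show that both homophily and two classes are needed (Theorems 6 and 7).

We do not prove that linear votes are within a universal constant of exact inference on *all* graphs. Theorem 3 falls short of that.

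## 2 Related Work

*Guilt-by-association.* Graph-based SSL [25] is exact inference for a Gaussian field. FaBP [17] and its multi-class extension [13] linearize BP, which is itself approximate on graphs with loops. Approximating the partition function under homophily with mixed priors is #BIS-equivalent [14]; Liu and Yin [19] recently gave a subexponential algorithm.

*Reconstruction on trees.* Evans, Kenyon, Peres and Schulman [12] bounded the optimal accuracy on trees by flows and conductances. Pemantle and Peres [22] obtained the exact capacity criterion, and Martin [21] gave bounds for asymmetric channels. With five or more classes, nonlinear reconstruction can beat the linear threshold [24].

*Information percolation.* The closest results are those of Abbe and Boix-Adserà [1] and Polyanskiy and Wu [23], who bound information by connection probabilities on general graphs. In their models the classes are independent a priori and the edges are observed. In ours the prior itself has loops, and the nodes are observed. For this model, Ding, Song and Sun [6] proved that the influence of a boundary is largest when the priors are unbiased. El Alaoui and Montanari [10] showed that distant information is asymptotically irrelevant on amenable graphs, for almost every rate of revealed labels.

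*Tools.* We use duplicate variables [18] and random currents [2]. For unbiased priors our cluster is the cluster of the double random current, whose weights appear in [7]. Our three-point estimate follows the conditioning arguments of [3], and the first-hit argument for Theorem 3 is that of Lyons [20] and of Benjamini, Pemantle and Peres [4]. The new step is to write the posterior variance as the squared norm of a vector whose expectation over the labels is explicit.

*Summary:* Table 1 compares the percolation-type bounds.

**Table 1:** Scope of percolation and capacity bounds on optimal accuracy.

| Bound | Graph | Prior on the classes | Observed |
|---|---|---|---|
| [12, 22] | trees | Markov, unbiased | nodes |
| [1, 23] | any | independent | edges |
| Theorem 1 | any | homophily, any prior beliefs | nodes |

## 3 Theorems and Correspondences

Let $G=(V,E)$ be a finite graph with $n$ nodes. The classes $\sigma\in\{\pm1\}^V$ follow the model on which BP is run:

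$$
\mathbb P(\sigma)\propto\prod_{e=ux\in E}e^{J_e\sigma_u\sigma_x}\prod_{u\in V}(1+b_u\sigma_u),\qquad 0<J_e<\infty,\quad |b_u|\le1. \tag{1}
$$

In the notation of [17], $\tanh J_e=2h_h$ and $b_u=2\phi_h(u)$. The priors are *unbiased* if all $b_u=0$. Gains are defined for nodes with $\operatorname{Var}\sigma_v>0$. Table 2 lists the symbols.

**Table 2:** Major symbols and definitions.

| Symbol | Definition | Explanation |
|---|---|---|
| $R_v(S)$ | $\operatorname{Var}(\mathbb E[\sigma_v\mid\sigma_S])/\operatorname{Var}\sigma_v$ | gain of exact inference |
| $R_v^{\rm lin}(S)$ | largest squared correlation of $\sigma_v$ with a sum $\sum_{u\in S}t_u\sigma_u$ | gain of the best linear method |
| $\Sigma_{ux}$ | $\mathbb E[\sigma_u\sigma_x]$ | correlation, for unbiased priors |
| $\lambda_e(0),\lambda_e(1),\lambda_e(2)$ | $1,\ \sinh 2J_e,\ \cosh 2J_e-1$ | weights of edge marks |
| $C_v$ | Definition 1 | association cluster of $v$ |

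RWR, SSL and FaBP are linear in the labels, so their gains are at most $R_v^{\rm lin}(S)\le R_v(S)$.

A *marking* of $U\subseteq V$ assigns a mark $m_e\in\{0,1,2\}$ to each edge inside $U$. Its weight is $\lambda(m)=\prod_e\lambda_e(m_e)$, and its components are those formed by the edges with nonzero marks. It is *admissible* if every node meets an even number of edges marked 1.

**Definition 1 (Association cluster).** Draw $\sigma,\sigma'$ independently from (1), and let $\Delta=\{u:\sigma_u\ne\sigma'_u\}$. Draw an admissible marking of $\Delta$ with probability proportional to its weight. For $v\in\Delta$, let $C_v$ be the component of $v$. We write $\mathbb P_v$ and $\mathbb E_v$ for probability and expectation conditional on $v\in\Delta$.

Suppose that each node $u$ shows a feature $Y_u$ from a finite alphabet. Given $\sigma$, the features are independent, with laws $W_u(\cdot\mid\sigma_u)$. Put

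$$
\beta_u=\Big(\sum_y\sqrt{W_u(y\mid+)\,W_u(y\mid-)}\Big)^2 .
$$

An exact label has $\beta_u=0$, and an unobserved node has $\beta_u=1$.

**Theorem 1 (Percolation bound).** *In every model (1), for every node $v$ with $\operatorname{Var}\sigma_v>0$,*

$$
\Big(\mathbb E\sqrt{\operatorname{Var}(\sigma_v\mid Y)}\Big)^2\ \ge\ L_v:=\operatorname{Var}(\sigma_v)\;\mathbb E_v\prod_{u\in C_v}\beta_u . \tag{2}
$$

*Hence every estimate of $\sigma_v$ from $Y$ has mean squared error at least $L_v$, and every classifier errs with probability at least $(1-\sqrt{1-L_v})/2$. In particular, for every $S\subseteq V$,*

$$
R_v(S)\le \mathbb P_v(C_v\cap S\ne\emptyset). \tag{3}
$$

*Proof.* The posterior variance is a sum of squares indexed by the possible clusters (Appendix A). Each square root can be averaged over $Y$ exactly. See Appendix B. □

**Theorem 2 (Size of the cluster).** *In every model (1),*

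$$
\mathbb P_v(u\in C_v)\le\frac{\operatorname{Cov}(\sigma_u,\sigma_v)}{\operatorname{Var}\sigma_v}. \tag{4}
$$

*If the priors are unbiased, then*

$$
\mathbb P_v(u\in C_v)=\Sigma_{uv}^2=R_v(\{u\}). \tag{5}
$$

*Proof.* See Appendix B. □

Any random set satisfying (3) must contain $u$ with probability at least $R_v(\{u\})$. Thus, for unbiased priors, the association cluster minimizes all these probabilities at once. The union bound in (3) then gives $R_v(S)\le\sum_{u\in S}R_v(\{u\})$. That weaker inequality ignores redundancy, and it can also be derived from [6] by revealing the labels one at a time.

The counterpart of (3) for the linear methods is classical. Let $\mathbf A$ be the adjacency matrix, and $\mathbf D$ the diagonal matrix of the degrees $d_u$.

**Lemma 1 (SSL and RWR).** *Let $\alpha>0$, and consider the Gaussian field with covariance $[\mathbf I+\alpha(\mathbf D-\mathbf A)]^{-1}$. Run a walk from $v$ that, at $u$, moves to each neighbor with probability $\alpha/(1+\alpha d_u)$ and otherwise stops for a restart. The gain at $v$ from observing the field on $S\not\ni v$ equals the probability that the walk meets $S$ before its last visit to $v$.*

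*Proof.* Let $g$ be the expected number of visits to $v$, and $g_S$ the expected number before meeting $S$. Expanding the inverse matrix, with and without the rows and columns of $S$, shows that the ratio of conditional to unconditional variance is $g_S/g$. Each visit to $v$ is the last with probability $1/g$. So $g_S/g$ is also the probability that the last visit comes before any visit to $S$. □

**Table 3:** Main correspondence: gains are governed by hitting probabilities.

| Method | Random set around $v$ | Gain |
|---|---|---|
| SSL, in its Gaussian model | RWR path up to its last visit to $v$ | $=\mathbb P(\text{set meets }S)$ |
| any method, in model (1) | association cluster | $\le\mathbb P(\text{set meets }S)$ |

### 3.1 Arithmetic Examples

Take unbiased priors and $\tanh J_e=1/2$, and label every node except $v$. In the star, the cluster contains each leaf independently with probability $1/4$. In the triangle, Lemma 2 in Appendix A gives $\mathbb P_v(C_v=\{v\})=4/9$.

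| Graph | Best linear | Exact inference | Bound (3) | Sum of single gains |
|---|---|---|---|---|
| star, 3 leaves, center $v$ | $0.500$ | $29/56\approx0.518$ | $37/64\approx0.578$ | $0.750$ |
| triangle | $8/15\approx0.533$ | $8/15\approx0.533$ | $5/9\approx0.556$ | $8/9\approx0.889$ |

## 4 Analysis of Tightness and Range

We first give a sufficient condition under which (3) is tight and linearization loses only a constant factor. A *block* is a maximal 2-connected subgraph or a bridge. A node is a *port* if it is a cut vertex, a labeled node or $v$ itself.

**Theorem 3 (Linear votes).** *Assume unbiased priors and at most $k$ ports in every block, and put $\kappa=\max(1,k-2)$. Then*

$$
R_v^{\rm lin}(S)\le R_v(S)\le\mathbb P_v(C_v\cap S\ne\emptyset)\le 2\kappa\,R_v^{\rm lin}(S). \tag{6}
$$

*Proof.* We weight each label by the probability that it is the first one found in $C_v$, divided by its correlation with $v$. See Appendix C. □

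The factor is independent of the number of nodes, the number of blocks and the strength of homophily. On trees it is 2, in agreement with the capacity estimates of [12, 20, 22].

Conditioning (1) on labels gives another model of the form (1), with $b_u=\pm1$ at the labeled nodes. Because Theorem 1 allows priors of both signs, it also bounds the value of *further* labels.

**Theorem 4 (Range).** *In any model (1), label each node independently with probability $p>0$, independently of $\sigma$, and let $Y$ record the labeled nodes and their classes. Let $F_v$ be the set of nodes at distance at least $r\ge1$ from $v$. Then*

$$
\frac1n\sum_v\Big(\mathbb E\operatorname{Var}(\sigma_v\mid Y)-\mathbb E\operatorname{Var}(\sigma_v\mid Y,\sigma_{F_v})\Big)\le\frac{1-p}{p\,(r+1)} .
$$

*Proof.* See Appendix C. □

For an average node, then, labeling everything much farther than $1/p$ hops away adds almost nothing. This needs no assumption on degrees or amenability. It does not say that the distant labels already in $Y$ can be discarded.

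## 5 Proposed Algorithm: Certify

One round of the algorithm treats all nodes together:

- **Step 1**: Obtain independent samples $\sigma,\sigma'$ from (1), and form $\Delta$.
- **Step 2**: Keep each edge $e=ux$ inside $\Delta$ with $\sigma_u=\sigma_x$, independently with probability $1-e^{-4J_e}$. Choose uniformly a subset $F$ of the kept edges in which all degrees are even.
- **Step 3**: Add to $F$ each other edge inside $\Delta$, independently with probability $1-1/\cosh 2J_e$, and find the components $C_v$.
- **Step 4**: Output $X_v=2\prod_{u\in C_v}\beta_u$ for $v\in\Delta$, and $X_v=0$ otherwise.

**Theorem 5 (Certify).** *Given the two samples, a round takes $O(n+|E|)$ operations, and $\mathbb EX_v=L_v$. The average of $\lceil2\varepsilon^{-2}\ln(2n/\delta)\rceil$ independent rounds is within $\varepsilon$ of $L_v$ for all $v$, with probability at least $1-\delta$.*

*Proof.* See Appendix C. □

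For unbiased priors, Step 1 takes polynomial time on every graph, up to an inverse-polynomial error in total variation [16]. For general priors the samples must be supplied. No posterior is ever computed. If the mean squared error of a method such as FaBP is close to $L_v$, then that method is certified to be nearly optimal at $v$ under the model.

## 6 Limits

We report no experiments. Instead, we test the two assumptions of the theory:

**Q1:** Does it extend to heterophily?

**Q2:** Does it extend to more than two classes?

A random set satisfying (3) and (5) exists only if $R_v(S)\le\sum_{u\in S}R_v(\{u\})$. This inequality fails badly in both cases.

### 6.1 Q1: Heterophily

**Theorem 6.** *For every $\varepsilon>0$ there is a five-node model with unbiased priors and all $J_e<0$, a node $v$ and a set $S$ of three other nodes, such that $R_v^{\rm lin}(S)=\sum_{u\in S}R_v(\{u\})=0$ and $R_v(S)>1-\varepsilon$.*

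*Proof.* Join node 0 to nodes $1,\dots,4$ with coupling $-K$. Summing over $\sigma_0$ leaves the factor $\cosh\big(K\sum_{i=1}^4\sigma_i\big)$. Checking the three values of $|\sum_i\sigma_i|$ shows that its logarithm is

$$
\text{const}+K_2\sum_{i<j}\sigma_i\sigma_j+K_4\,\sigma_1\sigma_2\sigma_3\sigma_4,
$$

where $K_2=\frac18\ln\cosh4K$ and $K_4=K_2-\frac12\ln\cosh2K$. Join each pair among $1,\dots,4$ with coupling $-K_2$. Their law is then proportional to $e^{K_4\sigma_1\sigma_2\sigma_3\sigma_4}$, so they are pairwise independent. Yet $R_1(\{2,3,4\})=\tanh^2K_4\to1$ as $K\to\infty$. □

Pure heterophily on a bipartite graph *is* covered by our theorems, since renaming the classes on one side turns it into homophily.

### 6.2 Q2: Three classes

Represent each class by its indicator vector, and define the gains using the trace of the covariance.

**Theorem 7.** *For every $k\ge1$ there is a complete graph carrying a three-class Potts model, with uniform homophily and unbiased priors, such that for every node $v$ and every set $S$ of $k$ other nodes,*

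$$
R_v(S)\ \ge\ \frac{(4/3)^k}{2k}\sum_{u\in S}R_v(\{u\})\ \ge\ \frac{(4/3)^k}{2k}\,R_v^{\rm lin}(S)\ >\ 0 .
$$

*Proof.* See Appendix D. □

The gains in this example are small; it is their ratio that is exponential.

## 7 Conclusions

How much can association reveal? For two classes with homophily, at most as much as one random cluster can reach. Our contributions are:

- *Theory & Correspondences*: a percolation bound on exact inference for all graphs and priors, whose cluster is minimal for unbiased priors (Theorems 1 and 2).
- *Tightness & Range*: constant-factor optimality of linear votes for unbiased priors and blocks with boundedly many ports, and a universal bound on the average added value of distant labels under random labeling (Theorems 3 and 4).
- *Algorithm & Limits*: a certificate that runs in linear time per pair of samples, and counterexamples for heterophily and for three classes (Theorems 5–7).

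A practitioner who trusts model (1) can run Certify before replacing a linear method by a costlier one. Future work could aim to remove the dependence on $k$ from Theorem 3.

## Appendix A: Preliminaries - The Law of the Cluster

We use two published facts about model (1) with unbiased priors:

- *Griffiths' inequalities* [5, 9]: $\Sigma_{ux}\ge0$, and deleting nodes does not increase $\Sigma_{ux}$.
- *Switching* [2]: let a model have couplings $2J_e$. Draw two independent admissible markings, each with probability proportional to $\lambda$. (These are sourceless random currents, recorded as zero, odd or positive even.) Their nonzero edges together connect $u$ and $x$ with probability equal to the squared correlation of $\sigma_u$ and $\sigma_x$ in that model.

Replace the factors $1+b_u\sigma_u$ in (1) by arbitrary weights $a_u(\sigma_u)\ge0$. For $U\subseteq V$ put

$$
Z_a(U)=2^{-|U|}\sum_{\sigma\in\{\pm1\}^U}\ \prod_{e=ux\subseteq U}e^{J_e\sigma_u\sigma_x}\prod_{u\in U}a_u(\sigma_u),\qquad a^U=\prod_{u\in U}a_u(+)a_u(-).
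$$

Let $w(C)$ be $2^{1-|C|}$ times the total weight of the admissible markings of $C$ that have a single component. It is nonnegative and does not depend on $a$.

**Lemma 2 (Sum of squares).** *If $Z_a(V)>0$, then for every $C\ni v$,*

$$
2\,\mathbb P(v\in\Delta,\ C_v=C)=\psi_a(C)^2,\qquad\text{where}\quad \psi_a(C)=\sqrt{w(C)\,a^C}\ \frac{Z_a(V\setminus C)}{Z_a(V)} .
$$

*Consequently, $\operatorname{Var}\sigma_v=\sum_{C\ni v}\psi_a(C)^2$. Moreover, given $\Delta$, the vector $\sigma_\Delta$ follows the unbiased model on $\Delta$ with couplings $2J_e$.*

*Proof.* In the pair $(\sigma,\sigma')$, an edge $ux$ has weight 1 if exactly one endpoint lies in $\Delta$, and weight $e^{2J_e\sigma_u\sigma_x}$ otherwise. A node $u\in\Delta$ has weight $a_u(+)a_u(-)$, whatever its class. This proves the last claim. It also gives

$$
Z_a(V)^2\,\mathbb P(\Delta=U)=2^{-n}a^UK(U)M(V\setminus U), \tag{7}
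$$

where

$$
K(U)=2^{-|U|}\sum_{\sigma_U}\prod_{e=ux\subseteq U}e^{2J_e\sigma_u\sigma_x},
$$

and $M(U)$ is the same expression with the extra factor $\prod_{u\in U}a_u(\sigma_u)^2$ inside the sum.

For $s=\pm1$ we have $e^{2J_es}=\lambda_e(0)+\lambda_e(1)s+\lambda_e(2)$. Expanding the product and averaging over $\sigma_U$ shows that $K(U)$ is the total weight of the admissible markings of $U$. Those in which the component of $v$ is $C$ have total weight $2^{|C|-1}w(C)K(U\setminus C)$. Writing $U=C\cup U'$, we get

$$
2Z_a(V)^2\,\mathbb P(v\in\Delta,\ C_v=C)=w(C)a^C\sum_{U'\subseteq V\setminus C}2^{-(n-|C|)}a^{U'}K(U')M(V\setminus(C\cup U')).
$$

By the expansion (7) on $V\setminus C$, the sum equals $Z_a(V\setminus C)^2$. Finally, $\operatorname{Var}\sigma_v=\frac12\mathbb E(\sigma_v-\sigma'_v)^2=2\,\mathbb P(v\in\Delta)$. □

Let $N(m)$ be the number of components of a marking $m$. Let $\mathbb Q$ be the law on the admissible markings of all of $V$ that is proportional to $2^{N(m)}\lambda(m)$. We write $u\leftrightarrow x$ if $u$ and $x$ lie in the same component.

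**Lemma 3 (Unbiased priors).** *If the priors are unbiased, then:*

1. *The component of $v$ under $\mathbb Q$ has the law of $C_v$ under $\mathbb P_v$.*
2. $\mathbb Q(u\leftrightarrow x)=\Sigma_{ux}^2$.
3. *For distinct nodes $z,i,j$, we have $\mathbb Q(z\leftrightarrow i\leftrightarrow j)\ge\Sigma_{zi}\Sigma_{ij}\Sigma_{jz}$.*
4. *Under $\mathbb Q$, the marks in different blocks are independent. If $z$ separates $u$ from $x$, then $\Sigma_{ux}=\Sigma_{uz}\Sigma_{zx}$.*

*Proof.* Here $a_u\equiv1$, and we drop the subscript $a$. Put $\tau_u=\sigma_u\sigma'_u$. The weight of the edge $ux$ in the pair is

$$
1+\mathbf 1[\tau_u=\tau_x]\big(\lambda_e(1)\sigma_u\sigma_x+\lambda_e(2)\big).
$$

Let $\partial m$ be the set of nodes that meet an odd number of edges marked 1. Expanding, and summing over $\sigma$, gives for every $T\subseteq V$ and every function $g$

$$
Z(V)^2\,\mathbb E\Big[g(\tau)\prod_{u\in T}\sigma_u\Big]=2^{-n}\sum_{m:\ \partial m=T}\lambda(m)\sum_{\substack{\tau\text{ constant on the}\\ \text{components of }m}}g(\tau). \tag{8}
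$$

With $T=\emptyset$ and $g=1$, this reads $Z(V)^2=2^{-n}\sum_m2^{N(m)}\lambda(m)$. Hence under $\mathbb Q$ the component of $v$ equals $C$ with probability $w(C)Z(V\setminus C)^2/Z(V)^2$. By Lemma 2 this proves (1). Given that component, the remaining marks follow the law $\mathbb Q$ of the graph induced on $V\setminus C$.

Taking $T=\emptyset$ and $g=\tau_u\tau_x$ in (8) proves (2).

For (3), take $T=\{i,j\}$ and $g=1-\tau_j\tau_z$. The expectation on the left of (8) is $\Sigma_{ij}-\Sigma_{iz}\Sigma_{zj}$. On the right, parity forces $i\leftrightarrow j$, and the inner sum is $2^{N(m)}\mathbf 1[z\not\leftrightarrow j]$. Let $q(C)$ be the $\mathbb Q$-probability that the component of $z$ is $C$. Grouping the terms by that component gives

$$
\Sigma_{ij}-\Sigma_{iz}\Sigma_{zj}=\sum_{C\not\ni i,j}q(C)\,\Sigma_{ij}^{V\setminus C},
$$

where the superscript denotes the model on the induced subgraph. By (2) and Griffiths' inequalities,

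$$
\mathbb Q(i\leftrightarrow j,\ z\not\leftrightarrow j)=\sum_{C\not\ni i,j}q(C)\big(\Sigma_{ij}^{V\setminus C}\big)^2\le\Sigma_{ij}\big(\Sigma_{ij}-\Sigma_{iz}\Sigma_{zj}\big).
$$

Subtracting this from $\mathbb Q(i\leftrightarrow j)=\Sigma_{ij}^2$ proves (3).

For (4), every cycle lies in one block. So an edge set has even degrees exactly when its restriction to each block does. Also $n-N(m)$, the rank of the set of nonzero edges, is additive over blocks. Thus $\mathbb Q$ is a product over blocks. The factorization of $\Sigma$ follows from this and (2). □

## Appendix B: Proofs of Section 3 (Theorems)

**Proof of Theorem 1.** Let $a_u(s)=1+b_us$. Given $Y=y$, the posterior has node weights $a^y_u(s)=a_u(s)W_u(y_u\mid s)$, and

$$
\mathbb P(Y=y)=Z_{a^y}(V)/Z_a(V).
$$

Regard $\psi_{a^y}$ as a vector indexed by the sets $C\ni v$. By Lemma 2,

$$
\|\psi_{a^y}\|_2^2=\operatorname{Var}(\sigma_v\mid Y=y).
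$$

When we average a coordinate of this vector over $Y$, its denominator cancels:

$$
\mathbb E\,\psi_{a^Y}(C)=\frac{\sqrt{w(C)a^C}}{Z_a(V)}\sum_yZ_{a^y}(V\setminus C)\prod_{u\in C}\sqrt{W_u(y_u\mid+)W_u(y_u\mid-)} .
$$

Values of $y$ with probability zero may be included in the sum. For such a value some $a_u^y$ vanishes identically, so the summand is zero.

The first factor of the summand involves only $y_{V\setminus C}$, and its sum over these coordinates is $Z_a(V\setminus C)$. The second involves only $y_C$, and its sum is $\prod_{u\in C}\sqrt{\beta_u}$. Therefore

$$
\mathbb E\,\psi_{a^Y}(C)=\psi_a(C)\prod_{u\in C}\sqrt{\beta_u}.
$$

By the convexity of the norm and Lemma 2,

$$
\big(\mathbb E\|\psi_{a^Y}\|_2\big)^2\ge\|\mathbb E\psi_{a^Y}\|_2^2=\sum_{C\ni v}\psi_a(C)^2\prod_{u\in C}\beta_u=L_v ,
$$

which is (2).

The least mean squared error is $\mathbb E\operatorname{Var}(\sigma_v\mid Y)$, which is at least $L_v$ by Jensen's inequality. For exact labels on $S$ we have $L_v=\operatorname{Var}(\sigma_v)\,\mathbb P_v(C_v\cap S=\emptyset)$, and (3) follows.

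Finally, let $e(Y)\le1/2$ be the smaller of the two posterior probabilities, so that $\bar e=\mathbb Ee(Y)$ is the least error probability. Then $\operatorname{Var}(\sigma_v\mid Y)=4e(Y)(1-e(Y))$. Since $\sqrt{t(1-t)}$ is concave, (2) gives $4\bar e(1-\bar e)\ge L_v$. This is $\bar e\ge(1-\sqrt{1-L_v})/2$. □

**Proof of Theorem 2.** If $u,v\in\Delta$, let $\rho_\Delta\in[0,1]$ be their correlation in the unbiased model on $\Delta$ with couplings $2J_e$. Otherwise let $\rho_\Delta=0$. By Lemma 2,

$$
\operatorname{Cov}(\sigma_u,\sigma_v)=\tfrac12\mathbb E\big[(\sigma_u-\sigma_u')(\sigma_v-\sigma_v')\big]=2\,\mathbb E\rho_\Delta .
$$

Given $\Delta$, one marking connects $u$ and $v$ no more often than the union of two independent markings. By switching, it does so with probability at most $\rho_\Delta^2\le\rho_\Delta$. Hence

$$
\operatorname{Var}(\sigma_v)\,\mathbb P_v(u\in C_v)=2\,\mathbb P(v\in\Delta,\ u\in C_v)\le2\,\mathbb E\rho_\Delta ,
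$$

which is (4). For unbiased priors, $\mathbb E[\sigma_v\mid\sigma_u]=\Sigma_{uv}\sigma_u$, so (5) follows from Lemma 3(1) and (2). □

## Appendix C: Proofs of Sections 4 and 5 (Analysis and Algorithm)

**Proof of Theorem 3.** Only the last inequality in (6) needs proof. We may assume that $G$ is connected and $S\neq\emptyset$. Put $c_u=\Sigma_{vu}>0$. We work under $\mathbb Q$, and $C$ denotes the component of $v$.

*An order on the nodes.* The *entry* of a block is its node closest to $v$. Its other nodes are *children* of the entry. This makes $V$ a tree rooted at $v$. Let $T_i$ consist of $i$ and its descendants. Order $V$ depth first, with each node before its descendants, and with the children from the same block treated consecutively.

For $u\in S$, let $\mathcal F_u$ be the event that $u$ is the first node of $C\cap S$, and put $\nu_u=\mathbb Q(\mathcal F_u)$. Then $P:=\sum_u\nu_u=\mathbb P_v(C_v\cap S\ne\emptyset)$. We claim that for every $x\in S$,

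$$
\sum_{u\in S,\ u\le x}\nu_u\frac{\Sigma_{ux}}{c_uc_x}\le\kappa . \tag{9}
$$

Given the claim, consider the vote $H=\sum_{u\in S}(\nu_u/c_u)\sigma_u$. It satisfies $\mathbb E[\sigma_vH]=P$, and by symmetry and (9), $\mathbb EH^2\le2\kappa P$. So $R_v^{\rm lin}(S)\ge P/(2\kappa)$, as required.

To prove (9), let $u\le x$, and let $z$ be their last common ancestor, possibly $u$ itself.

*Case 1: $z=u$, or the routes to $u$ and $x$ leave $z$ through different blocks.* By Lemma 3(4), $\Sigma_{ux}/(c_uc_x)=1/c_z^2$. The event $\mathcal F_u$ implies $z\in C$, and it does not depend on the blocks between $z$ and $x$. Hence $\mathbb Q(\mathcal F_u,\ x\in C)=\nu_u\Sigma_{zx}^2$. Since $\mathbb Q(x\in C)=c_z^2\Sigma_{zx}^2$, the term of $u$ in (9) equals $\mathbb Q(\mathcal F_u\mid x\in C)$.

*Case 2: $u\in T_i$ and $x\in T_j$, where $i<j$ are children of $z$ in the same block $B$.* Now

$$
\frac{\Sigma_{ux}}{c_uc_x}=\frac{\Sigma_{ij}}{c_z^2\,\Sigma_{zi}\Sigma_{zj}} .
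$$

Let $\mathcal A$ be the event that $z\in C$ and that $C$ contains no labeled node preceding the first child in $B$. Let $\mathcal H_i$ be the event that $i$ is connected to a labeled node of $T_i$, possibly itself. The events $\mathcal A$, $\mathcal H_i$ and $\{j\leftrightarrow x\}$ and the marks of $B$ depend on disjoint sets of blocks, so they are independent. In particular,

$$
\sum_{u\in S\cap T_i}\nu_u\le\mathbb Q(\mathcal A)\,\Sigma_{zi}^2\,\mathbb Q(\mathcal H_i).
$$

Using $c_x=c_z\Sigma_{zj}\Sigma_{jx}$ and Lemma 3(3), the contribution of $T_i$ to (9) is at most

$$
\frac{\mathbb Q(\mathcal A)\,\mathbb Q(\mathcal H_i)\,\Sigma_{zi}\Sigma_{ij}\Sigma_{zj}\,\Sigma_{jx}^2}{c_x^2}\le\frac{\mathbb Q(\mathcal A,\ \mathcal H_i,\ z\leftrightarrow i\leftrightarrow j\leftrightarrow x)}{\mathbb Q(x\in C)} .
$$

Let $U_B$ be the union of the sets $T_{i'}$ over the children $i'<j$ in $B$. On the event in the last numerator, $x\in C$ and the first node of $C\cap S$ lies in $U_B$. The contribution of $T_i$ is therefore at most $\sum_{u\in S\cap U_B}\mathbb Q(\mathcal F_u\mid x\in C)$. Only ports $i$ contribute, and $z$ and $j$ are ports, so there are at most $k-2$ such $i$.

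The sets $U_B$ are disjoint from each other and from the nodes of Case 1. So the left side of (9) is at most $\kappa\sum_{u\le x}\mathbb Q(\mathcal F_u\mid x\in C)=\kappa$. □

**Proof of Theorem 4.** Fix $Y$, and consider the cluster of $v$ in the posterior model. Nodes with zero posterior variance contribute nothing. The cluster is connected, so it can meet $F_v$ only if it has at least $r+1$ nodes. By (3), Markov's inequality and (4),

$$
\operatorname{Var}(\sigma_v\mid Y)-\mathbb E\big[\operatorname{Var}(\sigma_v\mid Y,\sigma_{F_v})\mid Y\big]\le\frac1{r+1}\sum_u\operatorname{Cov}(\sigma_u,\sigma_v\mid Y).
$$

Summed over $v$, the right side is $\operatorname{Var}\big(\sum_u\sigma_u\mid Y\big)/(r+1)$. The estimate $p^{-1}\sum_{u\text{ labeled}}\sigma_u$ of $\sum_u\sigma_u$ has mean squared error $n(1-p)/p$, and the posterior mean does at least as well. □

**Proof of Theorem 5.** By Lemma 2, given $\Delta$, the classes on $\Delta$ follow the unbiased model with couplings $2J_e$. Step 2 combines the couplings of [8] and [15].

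Let $\omega$ be the set of kept edges, and $N(\omega)$ its number of components on $\Delta$. Summing over the classes shows that $\omega$ has probability proportional to $2^{N(\omega)}\prod_{e\in\omega}(e^{4J_e}-1)$. It has $2^{|\omega|-|\Delta|+N(\omega)}$ subsets with even degrees. Hence a set $F$ with even degrees has probability proportional to

$$
\sum_{\omega\supseteq F}\ \prod_{e\in\omega}\frac{e^{4J_e}-1}2\ \propto\ \prod_{e\in F}\tanh2J_e .
$$

Mark the edges of $F$ with 1, the edges added in Step 3 with 2, and the rest with 0. The three marks then have relative weights $\lambda_e(\cdot)/\cosh2J_e$, as in Definition 1. Since $2\,\mathbb P(v\in\Delta)=\operatorname{Var}\sigma_v$, we get $\mathbb EX_v=L_v$.

To draw $F$ in linear time, take a spanning forest of $\omega$ and choose the other edges of $\omega$ by fair coins. Then fix the forest edges, from the leaves upward, so that all degrees are even. The number of rounds follows from $0\le X_v\le2$, Hoeffding's inequality and a union bound. □

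## Appendix D: Proof for Section 6 (Limits)

**Proof of Theorem 7.** On the complete graph with $n$ nodes, let

$$
\mathbb P(\sigma)\propto\exp\Big(\frac tn\sum_{i<j}\mathbf 1[\sigma_i=\sigma_j]\Big),\qquad\sigma\in\{1,2,3\}^n .
$$

Put $\Phi_t(x)=\frac t2\|x\|^2-\sum_ax_a\ln x_a$. By Stirling's formula, the class frequencies take a feasible value $x$ with probability $\exp\big(n(\Phi_t(x)-\max\Phi_t)+O(\ln n)\big)$, uniformly for bounded $t$.

The maximizers of $\Phi_t$ are known [11]. Let $t_c=4\ln2$.

- For $t<t_c$, the only maximizer is the uniform vector.
- For $t>t_c$, every maximizer has a coordinate larger than $2/3$.
- For $t=t_c$, the maximizers are the uniform vector and the three permutations of $(\frac23,\frac16,\frac16)$.

Put $\pi=2^{-k}$. By continuity in $t$, for large $n$ there are $t_n\to t_c$ at which some class has frequency above $1/2$ with probability exactly $\pi$. Along this sequence, the law of any $k+1$ nodes converges to the following mixture. With probability $1-\pi$, the classes are independent and uniform. Otherwise a favored class is chosen uniformly, and each node independently takes it with probability $2/3$ and each other class with probability $1/6$. The gains are continuous at this limit law, which has full support.

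By symmetry, the centered indicator vectors of two distinct nodes have a common correlation $c$, and $c\to\pi/4$. Therefore

$$
R_v^{\rm lin}(S)=\frac{kc^2}{1+(k-1)c}\le kc^2=\sum_{u\in S}R_v(\{u\})\ \longrightarrow\ \frac{k\,4^{-k}}{16}.
$$

In the limit, consider the event that all $k$ labels equal a given class $a$. Its probability $\rho$ is at most $\frac43\,3^{-k}$. Given this event, let $s$ be the probability that $a$ is favored, minus the probability that a specified other class is favored. Then

$$
\rho s=\frac\pi3\Big(\big(\tfrac23\big)^k-6^{-k}\Big)\ge\frac14\,3^{-k}.
$$

On this event, the posterior mean of the centered indicator vector of $v$ is $s/2$ times the centered indicator vector of $a$. The three choices of $a$ thus contribute to $R_v(S)$ at least

$$
\frac{3\rho s^2}4=\frac{3(\rho s)^2}{4\rho}\ge\frac9{256}\,3^{-k}.
$$

The limiting ratio of $R_v(S)$ to the sum of the single gains is at least $\frac9{16k}(4/3)^k$. So the ratio exceeds $(4/3)^k/(2k)$ for large $n$. □
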